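\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\unc}{unc}
\newcommand{\op}{\mathrm{op}}

\title{Complex-Valued Autoencoders with Real-Valued Encoders:\\ Local Minima, Hardness, and a Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear autoencoder with $n$ inputs and $p<n$ hidden units, trained with the squared error, has no spurious local minima when its weights are all real or all complex. Here we let the data, the encoder, and the decoder be real or complex independently, assuming throughout an invertible covariance matrix. Seven of the eight resulting types have no spurious local minima. The eighth, with complex data, a real encoder, and a complex decoder, is free of them for all data if and only if $p=1$ or $p=n-1$. For every other $p$, on an open set of covariance matrices, it has at least $2^{N-1}/N$ local minima with distinct errors, where $N=\min(p,n-p)$. For $p=n/2$, its optimal error is NP-hard to approximate within some constant factor larger than one, even for sparse and nearly white data. The same hardness holds for real autoencoders with one encoder and two decoders. We also determine the worst-case cost of a real encoder. It multiplies the optimal error by at most $2$, and $\lceil N/2\rceil$ additional hidden units always make up for it. Both numbers are the best possible for every $n$ and $p$.
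\end{abstract}

\section{Introduction}

Linear autoencoders are the standard example of a learning problem that is not convex and yet is easy. Over the real numbers, their optimum is given by Principal Component Analysis (PCA) \cite{BK}, and Baldi and Hornik \cite{BH} showed that every local minimum is global. Baldi and Lu \cite{BL} obtained the same picture over the complex numbers. They observed in closing that their analysis also covers real vectors with complex matrices, and complex vectors with real matrices. In all these cases the encoder and the decoder share a field. The purpose of this article is to find how far the theory extends when they do not. There are three reasons for asking.

First, the question tests what the classical theorem depends on. The absence of spurious local minima survives depth \cite{Kaw} and, when there is no bottleneck, any differentiable convex loss \cite{LvB}. It is known to fail for other convex losses behind a bottleneck \cite{TKB}. Low-rank approximation becomes NP-hard when the entries of the error are weighted \cite{GG}, or when the factors have a prescribed pattern of missing connections \cite{LRG}. In these hardness results, the combinatorial instance is written into the weighting or the pattern. Here the loss is the plain squared error, the layers are fully connected, and the targets equal the inputs. An instance is a single covariance matrix.

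Second, real weights are a natural constraint on a device that compresses complex signals. They describe a front end that can amplify, invert, and add its inputs, but cannot otherwise shift their phases, while the decoder need not be so limited. Related questions arise in control theory, where real perturbations of complex matrices, measured in the operator norm, are governed by a computable formula \cite{BRQ}.

Third, training a linear autoencoder is an optimization problem on a Grassmann manifold. Lai, Lim, and Ye \cite{LLY} proved that general quadratic optimization on this manifold is NP-hard and admits no fully polynomial approximation scheme unless P${}={}$NP. Their objectives have one quadratic term for each edge of a graph. An autoencoder offers much less freedom. Near white data, its error reduces to a single quadratic term $\|PKP\|^2$ in a projection $P$, plus a linear term. We show that this is already enough for hardness of approximation within a constant factor.

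We first set up the eight types and show that seven of them reduce to the classical theory. We then study the remaining type near white data, and obtain exponentially many local minima (Theorem~\ref{thm:minima}) and hardness of approximation (Theorem~\ref{thm:hard}). Finally, we compute the worst-case cost of a real encoder (Theorem~\ref{thm:cost}) and carry the hardness result over to a purely real architecture (Theorem~\ref{thm:two}). We are not aware of earlier results on the landscape or the complexity of the eighth type.

\section{Framework and Preliminaries}

\subsection{The Eight Types of Linear Autoencoders}

We follow the notation of \cite{BL}. The training vectors are $x_1,\dots,x_m$, the encoder $B$ is a $p\times n$ matrix, and the decoder $A$ is an $n\times p$ matrix, with $0<p<n$. The error is
\begin{equation}
E(A,B)=\sum_t\|x_t-ABx_t\|^2=\Tr\big((I-AB)\Sigma(I-AB)^*\big),
\end{equation}
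where $\Sigma=\sum_tx_tx_t^*$ is always assumed to be invertible. A \emph{type} is a choice of $\R$ or $\C$ for each of the data, the encoder, and the decoder. The \emph{mixed autoencoder} is the type with complex data, real $B$, and complex $A$. A local minimum is \emph{spurious} if it is not global. We let
\[
k=n-p,\qquad N=\min(p,n-p).
\]
The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_\op$. Constants hidden in $O(\cdot)$ depend only on the parameters shown as subscripts.

\subsection{Reminders}

\noindent\textbf{Projections and Involutions.}
We write $P_A$ for the orthogonal projection onto the column space of $A$, and use the same notation for subspaces. A $k$-dimensional subspace of $\R^n$ with orthonormal basis $U$ can be represented by $P=UU^T$, or by the involution $Q=2P-I$ (see \cite{LLY}). The real Grassmann manifold is then
\[
\mathcal G=\{Q\in\R^{n\times n}: Q^T=Q,\ Q^2=I,\ \Tr Q=2k-n\}.
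\]

\noindent\textbf{Trace Functions.}
Let $H$ be real symmetric (resp.\ Hermitian). Every local maximum of $\Tr(PH)$ over the real (resp.\ complex) orthogonal projections of a given rank is global. Indeed, a critical $P$ commutes with $H$. If it is not optimal, its kernel contains an eigenvector with a larger eigenvalue than some eigenvector in its range, and a small rotation in their plane increases the trace.

\noindent\textbf{Takagi Factorization.}
For every complex symmetric matrix $H$ there is a unitary matrix $V$ such that $V^THV$ is diagonal with nonnegative entries \cite[Section 4.4]{HJ}.

\subsection{Invariances of the Mixed Autoencoder}

The analysis in \cite{BL} uses a unitary change of coordinates to diagonalize $\Sigma$. Such a change does not keep $B$ real. Real orthogonal changes do, but in general they cannot bring the real and imaginary parts of $\Sigma$ to normal form together. Identifying $\C^n$ with $\R^{2n}$ does not give an ordinary real autoencoder either. The encoder becomes $\diag(B,B)$, with the same weights applied to the real and imaginary parts of the input.

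\section{Fixed-Layer Results and the Seven Classical Types}

As in \cite{BH,BL}, we begin by solving for one layer while the other is fixed.

\begin{theorem}\label{thm:fixed}\textbf{(Reduction to Subspaces)}
\begin{enumerate}
\item Suppose the decoder is real. At every local minimum, $A$ has rank $p$. For $A$ of rank $p$, the unique optimal encoder is $B=(A^TA)^{-1}A^T$, and the error is $\Tr\Sigma-\Tr(P_A\re\Sigma)$.
\item Suppose the decoder is complex. At every local minimum, $B$ has rank $p$. For $B$ of rank $p$, the unique optimal decoder is $A=\Sigma B^*(B\Sigma B^*)^{-1}$, and the error is
\begin{equation}\label{eq:reduced}
\Tr\Sigma-\Tr(P_{\Sigma^{1/2}B^*}\Sigma)=\Tr\big((U^*\Sigma^{-1}U)^{-1}\big),
\end{equation}
where $U$ is an orthonormal basis of $\ker B$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
The optimal layers are the least-squares solutions \cite[Theorems 1 and 2]{BL}. In the first case the optimal complex encoder is real, so it is optimal over either field, and $AB=P_A$. In the second case,
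\[
(I-AB)\Sigma^{1/2}=\Sigma^{1/2}(I-P_{\Sigma^{1/2}B^*})=\Sigma^{1/2}P_{\Sigma^{-1/2}U}.
\]
Taking squared norms gives both sides of Equation~\ref{eq:reduced}.

It remains to prove the rank statements. Let $(A,B)$ be a local minimum and let $R=(I-AB)\Sigma$. Let $a$ and $b$ range over the $n$-vectors with entries in the field of the decoder and of the encoder respectively.

If the decoder is real and $A$ has rank less than $p$, choose a real unit vector $v$ with $Av=0$. For small $b$, the pair $(A,B+vb^*)$ has the same product, so it is also a local minimum. Stationarity of its decoder in the direction $av^*$ gives $\re\big(a^*R(B^*v+b)\big)=0$.

If the decoder is complex and $B$ has rank less than $p$, choose a unit vector $v$ over the field of the encoder with $v^*B=0$. For small $a$, the pair $(A+av^*,B)$ is a local minimum. Stationarity of its encoder in the direction $vb^*$ gives $\re\big((Av+a)^*Rb\big)=0$.

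In both cases $\re(a^*Rb)=0$ for all $a$ and $b$. If one of the two fields is $\C$, then $R=0$. If both are $\R$, then $(I-AB)\re\Sigma=0$. Since $\Sigma$ and $\re\Sigma$ are positive definite, we get $AB=I$, which contradicts $p<n$. \qed

\medskip
The error is convex in each layer, and the optimal layer depends continuously on the fixed one. The maps sending a full-rank matrix to its range or its kernel are continuous and open. Hence the local minima of $E$ correspond exactly to the local minima of the reduced errors in Theorem~\ref{thm:fixed}, viewed as functions of a subspace. The global minima correspond too, since full-rank matrices are dense. For the mixed autoencoder the reduced error is
\begin{equation}\label{eq:e}
e(Q)=\Tr\big((U^T\Sigma^{-1}U)^{-1}\big),\qquad Q=2UU^T-I\in\mathcal G.
\end{equation}

\begin{theorem}\label{thm:seven}\textbf{(Absence of Spurious Local Minima)}
The seven types other than the mixed one have no spurious local minima. Neither has the mixed autoencoder when $p=1$ or $p=n-1$.
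\end{theorem}

\noindent\textbf{Proof.}
For the four types with a real decoder, the reduced error is a constant minus a trace function of $P_A$. For the other three, $\Sigma^{1/2}$ has its entries in the field of the encoder, and so acts as a homeomorphism of the Grassmann manifold over that field. The left side of Equation~\ref{eq:reduced} is then again a constant minus a trace function.

For the mixed autoencoder with $p=1$ or $p=n-1$, Equation~\ref{eq:reduced} shows that one maximizes, respectively,
\[
\frac{b^T\re(\Sigma^2)b}{b^T\re(\Sigma)b}\qquad\text{or}\qquad\frac{u^T\re(\Sigma^{-1})u}{u^Tu}
\]
over nonzero real vectors. Up to a real change of coordinates, each is a trace function on projections of rank one. \qed

\section{The Mixed Autoencoder Near White Data}

When $\Sigma=I$ the function $e$ is constant. In this section we perturb $\Sigma$ at two scales. The larger perturbation confines $Q$ near the involutions that anticommute with a matrix $K$. The smaller one asks $Q$ to commute with a matrix $Z$. Producing interactions at second order inside a degenerate set of minima is the idea behind the perturbation gadgets of Kempe, Kitaev, and Regev \cite{KKR}.

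\subsection{The Effective Error}

Let $K$ and $Z$ be real skew-symmetric $n\times n$ matrices, and let $L$ be real symmetric. For $\eta>0$, put $\epsilon=\eta^3$ and
\begin{equation}\label{eq:data}
X=I+\frac{i\epsilon}{2}K+\frac{\epsilon^2}{8}T,\qquad T=\eta^2L-K^TK-2\eta(K^TZ+Z^TK).
\end{equation}
The training vectors are the $n$ columns of $X$. Since $X$ is Hermitian, $\Sigma=X^2$. For real symmetric $Q$, define
\begin{align}
f(Q)&=\|QK+KQ-\eta Z\|^2+\eta^2\Tr(QL),\\
\Phi(Q)&=\tfrac14\|QZ-ZQ\|^2+\Tr(QL).
\end{align}
Finally, define the rescaled error $g$ on $\mathcal G$ by
\begin{equation}\label{eq:g}
e(Q)=\gamma+\frac{\eta^8}{8}\,g(Q),\qquad\gamma=k-\frac{\eta^6}{8}f(-I).
\end{equation}

\begin{theorem}\label{thm:eff}\textbf{(Effective Error)}
Assume that $Z=KS+SK$ for a real symmetric matrix $S$, and that $K,Z,L,S$ have operator norm at most $\rho$. Then the following hold for all $\eta$ below a positive bound that depends only on $\rho$.
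\begin{enumerate}
\item[(a)] For all $Q\in\mathcal G$, $g(Q)\ge\Phi(Q)-O_\rho(\eta n)$.
\item[(b)] For all $Q\in\mathcal G$, $\|QK+KQ\|^2\le2\eta^2\big(g(Q)+O_\rho(n)\big)$.
\item[(c)] If $Q_0\in\mathcal G$ anticommutes with $K$, there is a $Q\in\mathcal G$ with $\|Q-Q_0\|_\op=O_\rho(\eta)$ and $g(Q)\le\Phi(Q_0)+O_\rho(\eta n)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
In operator norm,
\[
\Sigma^{-1}=X^{-2}=I-i\epsilon K+\epsilon^2\big(\tfrac34K^TK-\tfrac14T\big)+O_\rho(\epsilon^3).
\]
Let $\Delta=U^T(\Sigma^{-1}-I)U$. Equation~\ref{eq:e} gives $e=k-\Tr\Delta+\Tr\Delta^2+O_\rho(\epsilon^3n)$. Since $\Tr(PK)=0$,
\begin{equation}\label{eq:expand}
e(Q)=k+\epsilon^2\Big[\|PKP\|^2+\Tr\big(P(\tfrac14T-\tfrac34K^TK)\big)\Big]+O_\rho(\epsilon^3n).
\end{equation}
On the other hand, substituting $QK+KQ=2(PK+KP-K)$ into $f$ gives
\begin{multline}\label{eq:fP}
f(Q)-f(-I)=8\|PKP\|^2-8\Tr(PK^TK)\\
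-4\eta\Tr\big(P(K^TZ+Z^TK)\big)+2\eta^2\Tr(PL).
\end{multline}
This is eight times the bracket in Equation~\ref{eq:expand}. Therefore
\begin{equation}\label{eq:gf}
g(Q)=\eta^{-2}\|QK+KQ-\eta Z\|^2+\Tr(QL)+O_\rho(\eta n).
\end{equation}

Given a symmetric involution $Q$, every real matrix $Y$ splits orthogonally into the parts $Y^\pm=(Y\pm QYQ)/2$. The part $Y^+$ commutes with $Q$, the part $Y^-$ anticommutes with $Q$, and $\|Y^-\|=\|QY-YQ\|/2$. The matrix $QK+KQ$ commutes with $Q$. Hence its distance to $\eta Z$ is at least $\eta\|Z^-\|$, which proves (a).

Part (b) follows from Equation~\ref{eq:gf} and
\[
\|QK+KQ\|^2\le2\|QK+KQ-\eta Z\|^2+2\eta^2\|Z\|^2,
\]
since $\|Z\|^2\le\rho^2n$ and $|\Tr(QL)|\le\rho n$.

For (c), take the splitting with respect to $Q_0$. Since $K$ anticommutes with $Q_0$, we have $Z^+=KS^-+S^-K$. Also $(Q_0+\eta S^-)^2=I+\eta^2(S^-)^2$. Thus
\[
Q=(Q_0+\eta S^-)\big(I+\eta^2(S^-)^2\big)^{-1/2}
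\]
is a symmetric involution. Its trace is an integer that depends continuously on $\eta$, so $Q\in\mathcal G$. In operator norm, $Q=Q_0+\eta S^-+O_\rho(\eta^2)$, and so
\[
QK+KQ-\eta Z=-\eta Z^-+O_\rho(\eta^2).
\]
Equation~\ref{eq:gf} now gives (c). \qed

\subsection{Blocks and Couplings}\label{sec:blocks}

We apply Theorem~\ref{thm:eff} to matrices made of $\ell\times\ell$ blocks, each of size $2M\times2M$. Let
\[
K=\diag(J,2J,\dots,\ell J),\qquad J=\begin{pmatrix}0&I_M\\-I_M&0\end{pmatrix}.
\]
For each pair $a<b$ we choose a \emph{coupling}, which consists of a real $M\times M$ matrix $C_{ab}$ and a sign $\sigma_{ab}$. Unspecified couplings have $C_{ab}=0$. The blocks of $Z$ are $Z_{aa}=0$, $Z_{ba}=-Z_{ab}^T$, and
\[
Z_{ab}=\begin{pmatrix}C_{ab}&0\\0&0\end{pmatrix}\ \text{ if }\sigma_{ab}=+1,\qquad
Z_{ab}=\begin{pmatrix}0&C_{ab}\\0&0\end{pmatrix}\ \text{ if }\sigma_{ab}=-1.
\]
Let $\mathcal N$ be the linear space of block diagonal matrices with diagonal blocks
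\[
Q_a=\begin{pmatrix}F_a&G_a\\G_a^T&-F_a\end{pmatrix},\qquad F_a,\ G_a\text{ real symmetric}.
\]

\begin{lemma}\label{lem:blocks}
With these definitions:
\begin{enumerate}
\item $Z=KS+SK$ for a real symmetric $S$ with $\|S\|_\op=O_\ell(\|Z\|_\op)$.
\item $\mathcal N$ is the space of real symmetric matrices that anticommute with $K$. The orthogonal projection $\tilde Q$ of a real symmetric matrix $Q$ onto $\mathcal N$ satisfies $\|\tilde Q\|_\op\le\|Q\|_\op$ and $\|Q-\tilde Q\|\le\|QK+KQ\|$.
\item For $Q\in\mathcal N$,
\begin{multline}\label{eq:couple}
\tfrac14\|QZ-ZQ\|^2=\tfrac12\sum_{a<b}\Big(\|F_aC_{ab}-\sigma_{ab}C_{ab}F_b\|^2\\
+\|G_aC_{ab}\|^2+\|C_{ab}G_b\|^2\Big).
\end{multline}
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
For the first statement, take $S_{aa}=0$ and, for $a\ne b$,
\begin{equation}\label{eq:S}
S_{ab}=\frac{aJZ_{ab}-bZ_{ab}J}{b^2-a^2}.
\end{equation}
Then $aJS_{ab}+bS_{ab}J=Z_{ab}$, $S_{ba}=S_{ab}^T$, and $\|S_{ab}\|_\op\le\|Z_{ab}\|_\op$.

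For the second, every element of $\mathcal N$ anticommutes with $K$. The projection $\tilde Q$ has diagonal blocks $(Q_{aa}+JQ_{aa}J)/2$, which gives the bound on its operator norm. The $(a,b)$ block of $QK+KQ$ is $aJQ_{ab}+bQ_{ab}J$. For $a\neq b$, its norm is at least $|a-b|\,\|Q_{ab}\|$, because $J$ is orthogonal. For $a=b$, its norm is $2a\|Q_{aa}-\tilde Q_{aa}\|$. Summing the squares gives $\|Q-\tilde Q\|\le\|QK+KQ\|$. In particular, every anticommuting $Q$ lies in $\mathcal N$.

For the third, write $C=C_{ab}$. The $(a,b)$ block of $QZ-ZQ$ is
\[
\begin{pmatrix}F_aC-CF_b&-CG_b\\G_a^TC&0\end{pmatrix}
\quad\text{or}\quad
\begin{pmatrix}-CG_b^T&F_aC+CF_b\\0&G_a^TC\end{pmatrix},
\]
according as $\sigma_{ab}=+1$ or $-1$. The $(b,a)$ block is its transpose. \qed

\section{Local Minima of the Mixed Autoencoder}

With $M=1$, each block of an anticommuting involution is described by an angle, and the couplings make these angles interact like spins.

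\begin{theorem}\label{thm:minima}\textbf{(Exponentially Many Local Minima)}
Let $2\le p\le n-2$ and $h=\lfloor N/2\rfloor$. Every neighborhood of the identity contains a nonempty open set of covariance matrices for which the mixed autoencoder has at least
\[
\binom{2h}{h}\ge\max\Big(2,\frac{2^{N-1}}{N}\Big)
\]
local minima with pairwise distinct errors.
\end{theorem}

\noindent\textbf{Proof.}
Take $M=1$ and $\ell=N$. Set $C_{ab}=1$ and $\sigma_{ab}=-1$ for $1\le a<b\le2h$. Let $L$ be block diagonal, with blocks $2^{-a-1}\diag(1,-1)$. Extend $K,Z,S,L$ by zero on the remaining $n-2N$ coordinates.

Let $\mathcal T$ be the set of $Q\in\mathcal G$ that anticommute with $K$. Such a $Q$ preserves $\ker K$ and its orthogonal complement. By Lemma~\ref{lem:blocks}, on the complement it is given by $(F_a,G_a)=(\cos\phi_a,\sin\phi_a)$ and has trace zero. Since $\dim\ker K=|2k-n|$, the trace condition forces $Q$ to be a fixed one of $\pm I$ on $\ker K$. Thus $\mathcal T$ is a torus with coordinates $\phi_1,\dots,\phi_N$. By Equation~\ref{eq:couple}, on $\mathcal T$ we have
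\[
\Phi=\sum_{a<b\le2h}(1+F_aF_b)+\sum_{a\le N}2^{-a}F_a.
\]

Consider the $\binom{2h}{h}$ vectors $s\in\{\pm1\}^N$ with $s_1+\dots+s_{2h}=0$ and, if $N$ is odd, $s_N=-1$. At $F=s$,
\[
s_a\frac{\partial\Phi}{\partial F_a}=-1+2^{-a}s_a<0\qquad(a\le2h).
\]
If $N$ is odd, the same quantity for $a=N$ is $-2^{-N}<0$. So $s$ is a strict local minimum of $\Phi$ on the cube $[-1,1]^N$. It corresponds to a single point $Q_s\in\mathcal T$, which is a strict local minimum of $\Phi$ on $\mathcal T$. The values $\Phi(Q_s)$ are pairwise distinct, since the first sum in $\Phi$ is the same for all these $s$ and the second determines $s$.

Choose disjoint closed balls $\mathcal B_s\subset\mathcal G$ centered at the $Q_s$, such that $Q_s$ is the unique minimizer of $\Phi$ on $\mathcal T\cap\mathcal B_s$. Take any sequence $\eta\to0$ and any points $Q^\eta\in\mathcal B_s$, converging to some $Q$, with $g(Q^\eta)$ bounded above. Then $Q\in\mathcal T$ by Theorem~\ref{thm:eff}(b), and $\liminf g(Q^\eta)\ge\Phi(Q)$ by (a). Together with (c) and compactness, this gives
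\[
\lim_{\eta\to0}\,\min_{\mathcal B_s}g=\Phi(Q_s)<\liminf_{\eta\to0}\,\min_{\partial\mathcal B_s}g.
\]
Hence, for small $\eta$, the minimum of $e$ over each ball is strictly smaller than its minimum over the boundary, and so it is a local minimum of $e$. The minima over different balls are different. These are finitely many strict inequalities between continuous functions of $\Sigma$, so they persist on an open set. Finally, $\Sigma\to I$ as $\eta\to0$, and the numerical bound follows from $\binom{2h}{h}\ge4^h/(2h)$. \qed

\begin{remark}
Theorems~\ref{thm:seven} and~\ref{thm:minima} decide, for every type and every $n$ and $p$, whether spurious local minima can occur. The smallest architecture that has them is the mixed $4/2/4$ autoencoder. Since they occur on an open set, a genericity assumption such as distinct eigenvalues does not remove them.
\end{remark}

\section{The Complexity of Learning}

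Local minima do not by themselves rule out an efficient algorithm, so we now turn to hardness. In the previous construction $\|K\|_\op$ grows with $n$, and the differences between errors shrink. A constant gap requires a bounded number of blocks. Each block must then hold many spins, and a bounded number of couplings must force the matrices $F_a$ to be nearly diagonal.

\subsection{Forcing Diagonal Matrices}

Let $V$ be a vector space over $\mathbb F_2$ with $v\ge2$ elements, equipped with the standard dot product. Choose a prime $q$ with $v<q<2v$. Let $\Omega$ be the projective line over $\mathbb F_q$, which has $d=q+1\le2v$ points. Label $v$ of these points by the distinct elements of $V$ and the others by $0$, and write $\hat x$ for the label of $x$.

Let $M=dv$. On $\R^\Omega\otimes\R^V$ we define three orthogonal matrices. The matrices $C_1$ and $C_2$ permute $\Omega$ according to
\[
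g_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad g_2=\begin{pmatrix}1&0\\1&1\end{pmatrix}\in SL_2(\mathbb F_q),
\]
and act trivially on $\R^V$. The matrix $C_3$ is diagonal, with entry $(-1)^{\hat x\cdot u}$ at $(x,u)$. For $s\in\{\pm1\}^V$, the matrix $D_s=I_d\otimes\diag(s)$ commutes with all three. The following approximate converse is proved in Appendix A.

\begin{lemma}\label{lem:rigid}
Let $d^{-1/2}\le\tau\le1$. Let $F$ be a real $M\times M$ matrix with
\[
\|F\|_\op\le1,\qquad\|F\|^2\ge(1-\tau)M,\qquad\|FC_j-C_jF\|\le\tau\sqrt M\quad(j=1,2,3).
\]
Then $\|F-D_s\|=O(\sqrt{\tau M})$ for some $s\in\{\pm1\}^V$.
\end{lemma}

\subsection{Hardness of Approximation}

For a graph $\Gamma$ and an assignment $s$ of signs to its vertices, let $\unc(s)$ be the number of edges whose ends have the same sign. Let $\unc(\Gamma)=\min_s\unc(s)$. We use the hardness of Max-Cut in bounded degree \cite{AK,BeK} in the following form. There is a rational $c_0\in(0,1]$ such that, given a graph $\Gamma$ of maximum degree at most three on $v$ vertices and a rational $\theta\in[0,3v/2]$, it is NP-hard to distinguish
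\begin{equation}\label{eq:gap}
\unc(\Gamma)\le\theta\qquad\text{from}\qquad\unc(\Gamma)\ge\theta+c_0v.
\end{equation}
By adding isolated vertices and halving $c_0$, we may assume that $v$ is a power of two. We may also assume that $v$ exceeds any given constant.

\begin{theorem}\label{thm:hard}\textbf{(Hardness of Approximation)}
For every $\kappa>1$ there is a $c>0$ such that it is NP-hard to approximate the minimum error of the mixed autoencoder within a factor $1+c$. This holds even when $p=n/2$, $m=n$, the condition number of $\Sigma$ is at most $\kappa$, and each training vector has a bounded number of nonzero entries, taken from a fixed finite subset of $\mathbb Q+i\mathbb Q$.
\end{theorem}

\noindent\textbf{Proof.}
Identify the vertices of $\Gamma$ with $V$. Let $C_4=I_d\otimes H$, where $H$ is the adjacency matrix, so that $\|C_4\|_\op\le3$. Take $\ell=5$, $n=10M$, $p=k=5M$, and $L=0$. For an integer $\omega\ge12$, use the couplings
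\[
\begin{array}{lll}
C_{1b}=\omega I, &\sigma_{1b}=+1 &(b=2,3,4,5),\\[2pt]
C_{2,j+2}=\omega C_j, &\sigma_{2,j+2}=+1 &(j=1,2,3),\\[2pt]
C_{34}=C_4, &\sigma_{34}=-1.
\end{array}
\]
By Lemma~\ref{lem:blocks}, Theorem~\ref{thm:eff} applies with $\rho=O(\omega)$. We will fix $\omega$ large, and then a rational $\eta$ small in terms of $\omega$ and $\kappa$. Neither depends on $\Gamma$. We assume $d\ge\omega^2$. The proof is in three steps.

\medskip\noindent\textbf{Step 1: from cuts to encoders.}
For $s\in\{\pm1\}^V$, set $F_a=D_s$ and $G_a=0$ for all $a$. This defines a point of $\mathcal G\cap\mathcal N$. Only the last coupling contributes to Equation~\ref{eq:couple}, and
\begin{equation}\label{eq:cut}
\Phi=\tfrac12\|D_sC_4+C_4D_s\|^2=\frac d2\sum_{u,u'}H_{uu'}(s_u+s_{u'})^2=4d\unc(s).
\end{equation}
By Theorem~\ref{thm:eff}(c),
\begin{equation}\label{eq:upper}
\min g\le4d\unc(\Gamma)+O_\omega(\eta M).
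\end{equation}
Since $\unc(\Gamma)\le3v/2$, this is at most $7M$ for small $\eta$.

\medskip\noindent\textbf{Step 2: from encoders to cuts.}
Let $Q$ minimize $g$. Let $\tilde Q$ be its projection onto $\mathcal N$, with components $F_a,G_a$. By Theorem~\ref{thm:eff}(b) and Lemma~\ref{lem:blocks},
\[
\|\tilde Q\|_\op\le1,\qquad\|Q-\tilde Q\|=O_\omega(\eta\sqrt M).
\]
The commutators of $Q$ and $\tilde Q$ with $Z$ thus have norm $O_\omega(\sqrt M)$ and differ by $O_\omega(\eta\sqrt M)$. With Theorem~\ref{thm:eff}(a), this gives, for small $\eta$,
\begin{equation}\label{eq:tilde}
\Phi(\tilde Q)\le\min g+O_\omega(\eta M)\le8M.
\end{equation}
All the terms of Equation~\ref{eq:couple} are nonnegative. Hence each of
\[
\|F_1-F_b\|,\qquad\|G_1\|,\qquad\|F_2C_j-C_jF_{j+2}\|
\]
is at most $4\sqrt M/\omega$. It follows that $\|F_1C_j-C_jF_1\|\le12\sqrt M/\omega$ for $j=1,2,3$.

Next, $\|\tilde Q\|^2=10M-\|Q-\tilde Q\|^2$, and each of the five diagonal blocks of $\tilde Q$ has squared norm at most $2M$. Therefore
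\[
2\|F_1\|^2+2\|G_1\|^2\ge2M-\|Q-\tilde Q\|^2.
\]
This gives $\|F_1\|^2\ge(1-16/\omega^2-O_\omega(\eta^2))M\ge(1-12/\omega)M$ for small $\eta$. Lemma~\ref{lem:rigid} now applies to $F_1$ with $\tau=12/\omega$. It yields an $s$ with $\|F_a-D_s\|=O(\sqrt{M/\omega})$ for $a=1$, and hence for all $a$.

The matrices $F_3C_4+C_4F_4$ and $D_sC_4+C_4D_s$ have norm at most $6\sqrt M$ and differ by $O(\sqrt{M/\omega})$. So Equations~\ref{eq:couple} and~\ref{eq:cut} give $\Phi(\tilde Q)\ge4d\unc(s)-O(M/\sqrt\omega)$. By Equation~\ref{eq:tilde},
\begin{equation}\label{eq:lower}
\min g\ge4d\unc(\Gamma)-O(M/\sqrt\omega)-O_\omega(\eta M).
\end{equation}

\medskip\noindent\textbf{Step 3: the gap.}
By Equations~\ref{eq:upper} and~\ref{eq:lower}, we can fix $\omega$ and then $\eta$ so that $|\min g-4d\unc(\Gamma)|\le c_0M$. Let
\[
E_0=\gamma+\frac{\eta^8}{8}(4d\theta+c_0M).
\]
This rational number is computable in polynomial time. Since $\gamma=5M-\eta^6\|2K+\eta Z\|^2/8$, we have $0<E_0\le6M$ for small $\eta$. In the first case of Equation~\ref{eq:gap}, the minimum error is at most $E_0$. In the second case it is at least
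\[
E_0+\frac{c_0\eta^8M}{4}\ge\Big(1+\frac{c_0\eta^8}{24}\Big)E_0.
\]
So any positive $c<c_0\eta^8/24$ will do.

The matrices $K$ and $Z$ are computable in polynomial time. They have bounded integer entries, with a bounded number of nonzero entries in each row and column. Equation~\ref{eq:data} therefore produces training vectors of the stated form. Finally, $\|X-I\|_\op=O_\omega(\eta^3)$, so the condition number of $\Sigma$ is at most $\kappa$ for small $\eta$. \qed

\begin{remark}
On the same instances, the problem is solved by one eigendecomposition if the encoder is allowed to be complex, and also if the decoder is required to be real. The hard problem lies between an easy relaxation and an easy restriction.
\end{remark}

\section{The Cost of a Real Encoder}

Although the best real encoder is hard to find, it is never far from PCA. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$. The optimal error of the complex autoencoder is $E_\C(p)=\sum_{a>p}\lambda_a$ \cite{BL}. Let $E_\R(p')$ be the optimal error of the mixed autoencoder with $p'$ hidden units, with $E_\R(n)=0$.

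\begin{theorem}\label{thm:cost}\textbf{(Sharp Cost in Error and in Width)}
For every $0<p<n$ and every integer $j$ with $0\le j\le N/2$,
\[
\sup_\Sigma\frac{E_\R(p+j)}{E_\C(p)}=2-\frac{2j}{N}.
\]
The smallest $p'$ such that $E_\R(p')\le E_\C(p)$ for all $\Sigma$ is $p+\lceil N/2\rceil$.
\end{theorem}

\noindent\textbf{Proof.}
We first show that, for $0\le j\le N$,
\begin{equation}\label{eq:costup}
E_\R(p+j)\le\max(1,\,2-2j/N)\,E_\C(p).
\end{equation}
Let $\mathcal Z$ be spanned by $p$ leading eigenvectors of $\Sigma$, and let $\mathcal R=\mathcal Z+\overline{\mathcal Z}$. Then $\dim\mathcal R=p+r$ with $r\le N$. Both $\mathcal R$ and $\mathcal R^\perp$ are closed under conjugation, so they have real bases. Let $\mathcal Y$ be the orthogonal complement of $\mathcal Z$ in $\mathcal R$. We have
\[
E_\C(p)=t_0+t_1,\qquad t_0=\Tr(P_{\mathcal R^\perp}\Sigma),\qquad t_1=\Tr(P_{\mathcal Y}\Sigma).
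\]
If $r\le j$, the real map $AB=P_{\mathcal R}$ has rank at most $p+j$ and error $t_0$, which proves Equation~\ref{eq:costup}.

Suppose that $r>j$. Let the columns of $Y$ be orthonormal eigenvectors for the $r-j$ smallest eigenvalues of the compression of $\Sigma$ to $\mathcal Y$. Then $\Tr(Y^*\Sigma Y)\le(1-j/r)t_1$. By the Takagi factorization, after multiplying $Y$ on the right by a unitary matrix we may assume that $Y^TY$ is diagonal and nonnegative. The real matrix $Y_1=(Y+\overline Y)/2$ has its columns in $\mathcal R$, and
\[
Y^*Y_1=Y_1^TY_1=\Theta,\qquad\text{where }\Theta=\tfrac12(I+Y^TY)\succeq\tfrac12I.
\]
Let $\Pi=P_{\mathcal R^\perp}+Y_1\Theta^{-1}Y^*$. This map fixes $\mathcal R^\perp$ and the columns of $Y_1$. Together they span a subspace of dimension $n-p-j$ with a real basis. Thus $I-\Pi=AB$ for some complex $A$, where $B$ is a real $(p+j)\times n$ matrix with this subspace as its kernel. The two terms of $\Pi$ have orthogonal ranges, so the error is
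\[
\Tr(\Pi^*\Pi\Sigma)=t_0+\Tr(\Theta^{-1}Y^*\Sigma Y)\le t_0+2(1-j/r)t_1.
\]
Since $r\le N$, Equation~\ref{eq:costup} follows.

For the lower bound, let $0\le j\le N/2$. Let $e_1,\dots,e_n$ be the standard basis, and let $z_a=(e_{2a-1}+ie_{2a})/\sqrt2$ for $a\le N$. Define $\Sigma$ to have
\begin{itemize}
\item eigenvalue $\lambda>1$ on the $z_a$ and on the $e_b$ with $2N<b\le p+N$;
\item eigenvalue $1$ on the $\bar z_a$;
\item eigenvalue $\delta\in(0,1)$ on the $e_b$ with $b>p+N$.
\end{itemize}
Then $E_\C(p)=N+(n-p-N)\delta$. A real unit vector $u$ supported on the first $p+N$ coordinates satisfies $|z_a^*u|=|\bar z_a^*u|$, and so $u^T\Sigma^{-1}u\le(1+\lambda^{-1})/2$.

The kernel of any real $(p+j)\times n$ encoder contains $N-j$ orthonormal vectors of this kind. Let $U_1$ be their matrix. The encoder factors through one whose kernel is exactly the span of $U_1$. By Equation~\ref{eq:reduced} and the Cauchy--Schwarz inequality, its error is at least
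\[
\Tr\big((U_1^T\Sigma^{-1}U_1)^{-1}\big)\ge\frac{(N-j)^2}{\Tr(U_1^T\Sigma^{-1}U_1)}\ge\frac{2(N-j)}{1+\lambda^{-1}}.
\]
Letting $\lambda\to\infty$ and $\delta\to0$ gives the stated supremum. It exceeds $1$ when $j<N/2$, whereas the factor in Equation~\ref{eq:costup} is $1$ when $j=\lceil N/2\rceil$. This proves the last statement. \qed

\begin{remark}
For $j=0$, the proof constructs a mixed autoencoder with error at most $2E_\C(p)\le2E_\R(p)$, using only standard matrix factorizations. Thus a factor $2$ can be reached by linear algebra, while a factor $1+c$ is NP-hard. For even $p\le n/2$, the second statement says that three real encoder units are worth two complex ones in the worst case.
\end{remark}

\section{Real Architectures with Two Decoders}

The same obstruction occurs without complex numbers. Consider two real data sets with invertible covariance matrices $\Sigma_+$ and $\Sigma_-$, and minimize the average of their two errors over real weights. If the data sets share a decoder and have separate encoders, Theorem~\ref{thm:fixed} shows that the optimum is given by PCA of $\Sigma_++\Sigma_-$. Now let them share the encoder and have separate decoders. For $p=1$ this is the maximization of a sum of two generalized Rayleigh quotients, a problem studied in \cite{Zh}. For large $p$ we have the following.

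\begin{theorem}\label{thm:two}\textbf{(One Encoder, Two Decoders)}
For every $\kappa>1$ there is a $c>0$ such that it is NP-hard to approximate, within a factor $1+c$, the minimum error of the real linear autoencoder with one encoder and two decoders. This holds even when $p=n/2$ and both covariance matrices have condition number at most $\kappa$.
\end{theorem}

\noindent\textbf{Proof.}
By Equation~\ref{eq:reduced}, the problem is to minimize $e=(e_++e_-)/2$ over $\mathcal G$, where $e_\pm$ is given by Equation~\ref{eq:e} for $\Sigma_\pm$. We repeat the reduction with $K$ and $Z$ symmetric instead of skew-symmetric.

The two data sets are the columns of $X_\pm=I\pm\frac\epsilon2K+\frac{\epsilon^2}8T$, with $T$ as in Equation~\ref{eq:data}. Then
\[
\Sigma_\pm^{-1}=I\mp\epsilon K+\epsilon^2\big(\tfrac34K^TK-\tfrac14T\big)+O_\rho(\epsilon^3).
\]
Thus $e_\pm$ equals the right side of Equation~\ref{eq:expand} plus $\pm\epsilon\Tr(PK)$, and this extra term cancels in the average. Equation~\ref{eq:fP} also holds when $K$ and $Z$ are both symmetric. The rest of the proof of Theorem~\ref{thm:eff} does not use their skew-symmetry, so that theorem holds for the new $e$.

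In Section~\ref{sec:blocks}, take $J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ and $Z_{ba}=Z_{ab}^T$. In the definition of $\mathcal N$, let the $G_a$ be skew-symmetric. Since now $J^2=I$, the right side of Equation~\ref{eq:S} changes sign, and $\tilde Q$ has diagonal blocks $(Q_{aa}-JQ_{aa}J)/2$. The $(a,b)$ blocks of $QZ-ZQ$ are given by the same formulas, and the $(b,a)$ blocks are their negative transposes. So all three statements of Lemma~\ref{lem:blocks} hold unchanged.

The proof of Theorem~\ref{thm:hard} uses the skew-symmetry of $K$ and $Z$ only through Theorem~\ref{thm:eff} and Lemma~\ref{lem:blocks}. It therefore applies as written, with $X_\pm$ in place of $X$. \qed

\section{Conclusion}

The absence of spurious local minima in linear autoencoders extends to every combination of real and complex data and weights but one. For a real encoder between complex data and a complex decoder, it holds for all data only at the two extreme widths, and at $p=n/2$ there is no polynomial-time approximation scheme unless P${}={}$NP. The optimal error nevertheless stays within a factor of two of that of PCA.

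Several questions are left open.
\begin{enumerate}
\item What is the best approximation factor attainable in polynomial time? The constant $c$ in Theorem~\ref{thm:hard} is very small, and we have not estimated it.
\item What is the complexity for a fixed $p\ge2$? Our reduction needs $p$ to grow with $n$.
\item How poor can a local minimum be? Those of Theorem~\ref{thm:minima} have errors close to the optimum. We do not know whether every local minimum has error at most $2E_\C(p)$.
\item Can the number of locally minimal error values be exponential in $p(n-p)$, rather than in $\min(p,n-p)$?
\end{enumerate}

\section*{Appendix A: Proof of Lemma~\ref{lem:rigid}}

By Selberg's theorem, the Cayley graphs of the groups $SL_2(\mathbb F_q)$ with generators $g_1^{\pm1},g_2^{\pm1}$ have a uniform spectral gap \cite[Section 4.4]{Lub}. Since every irreducible representation occurs in the regular one, this has the following equivalent form. There is an absolute constant $c_1$ such that, for every prime $q$, every finite-dimensional orthogonal representation $\pi$ of $SL_2(\mathbb F_q)$, and every vector $\xi$ with group average $\xi_0$,
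\begin{equation}\label{eq:selberg}
\|\xi-\xi_0\|\le c_1\max_{j=1,2}\|\pi(g_j)\xi-\xi\|.
\end{equation}
We apply this to the action by conjugation on matrices, as in the construction of quantum expanders from Cayley graphs \cite{Har}.

\medskip\noindent\textbf{Step 1.}
Let $F_0$ be the average of the conjugates of $F$ under the action of $SL_2(\mathbb F_q)$ on $\Omega$. Then $\|F_0\|_\op\le1$, and $\|F-F_0\|\le c_1\tau\sqrt M$ by Equation~\ref{eq:selberg}.

View $F_0$ as a $d\times d$ array of $v\times v$ blocks. The action on $\Omega$ is doubly transitive, so all the diagonal blocks are equal, and so are all the off-diagonal blocks. If $P_{\mathbf 1}$ is the projection onto the constant vectors of $\R^\Omega$, we can therefore write
\[
F_0=(I_d-P_{\mathbf 1})\otimes F'+P_{\mathbf 1}\otimes F'',\qquad\|F'\|_\op\le1,\quad\|F''\|_\op\le1.
\]
Hence $\|F_0-I_d\otimes F'\|=\|F''-F'\|\le2\sqrt v\le2\tau\sqrt M$, and
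\[
\|F-I_d\otimes F'\|=O(\tau\sqrt M).
\]

\medskip\noindent\textbf{Step 2.}
By Step 1 and the hypothesis on $C_3$, the commutator of $I_d\otimes F'$ with $C_3$ has norm $O(\tau\sqrt M)$. For $u\ne u'$, the signs $(-1)^{\hat x\cdot u}$ and $(-1)^{\hat x\cdot u'}$ differ at exactly $v/2$ points $x$. The squared norm of this commutator is thus
\[
2v\sum_{u\ne u'}(F'_{uu'})^2\ge d\sum_{u\ne u'}(F'_{uu'})^2=\|I_d\otimes F'-D\|^2,
\]
where $D=I_d\otimes\diag(w)$ and $w_u=F'_{uu}\in[-1,1]$. Consequently $\|F-D\|=O(\tau\sqrt M)$.

\medskip\noindent\textbf{Step 3.}
Let $s_u$ be the sign of $w_u$, with $s_u=1$ if $w_u=0$. Then $(s_u-w_u)^2\le1-w_u^2$. Since $\|F\|$ and $\|D\|$ are at most $\sqrt M$,
\[
\|D_s-D\|^2\le M-\|D\|^2\le M-\|F\|^2+2\sqrt M\,\|F-D\|=O(\tau M).
\]
As $\tau\le1$, the triangle inequality gives $\|F-D_s\|=O(\sqrt{\tau M})$. \qed

\end{document}
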